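# The number of eigenvalues of a Hermitian eigenvalue problem with rational eigenvector nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian eigenvalue problem of size $n$ that depends on the eigenvector through $m$ Rayleigh quotients can have far more than $n$ eigenvalues. Root counts and linearizations give upper bounds, but they include spurious solutions, which violate the conjugation in the quotients. We prove that the largest number of simple eigenpairs is exactly
$$\sum_{k}\binom{n}{k+1}\binom mk\binom{m+k}{k}$$
for all $n$ and $m$. The maximum is taken over complex Hermitian coefficients with positive definite mass matrix and denominators. Every smaller number that is at least $n$ and has the same parity also occurs as the number of eigenvalues on an open set of problems. Hence no linearization of this class can be smaller than the displayed number, which grows exponentially in $m$ when $n>m$. We also find the exact maximum for quotients of any degree, with separate denominators or a common one. For cubic, phase-invariant Hermitian nonlinearities it is $6, 39, 284, 2205,\dots$ for $n=2,3,4,5,\dots$

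## 1. Introduction

We consider the eigenvalue problem with eigenvector nonlinearities (NEPv)
$$Av=\lambda Bv+\sum_{i=1}^m f_i(v)\,C_iv, \tag{1.1}$$
mainly with the Rayleigh quotients
$$f_i(v)=\frac{v^{\mathsf H}P_iv}{v^{\mathsf H}Q_iv}. \tag{1.2}$$
All matrices are complex Hermitian of size $n\ge2$, the matrices $B$ and $Q_i$ are positive definite, and $m\ge1$. Eigenvectors that differ by a nonzero complex factor are identified. Without the nonlinear terms there are $n$ eigenvalues. This paper determines what replaces that number.

The discretized Gross–Pitaevskii equation [10] has this form, with one term for each grid point. Such problems are usually solved one eigenpair at a time, for instance by self-consistent field iteration [4]. More recent methods aim at many or all eigenpairs. Claes, Jarlebring, Meerbergen and Upadhyaya [6] linearize problems in which the $f_i$ are quotients of linear forms. Contour integration is used in [7], and a reduction to eigenvalue nonlinearities in [12].

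The closest work is that of Janssens, Meerbergen and Michiels [11], who study (1.1)–(1.2) for $m=1$. They bound the number of eigenvalues by $n^2$, under a finiteness assumption, and attain this bound for $n=2$. They construct a linearization of size $2n^2-n$ and filter out part of its spurious spectrum. They leave the case $m>1$ open, and expect their linearization to grow exponentially with $m$. This raises the question of how much of that growth is due to true eigenvalues and how much to spurious ones that a better construction could avoid.

We show that the largest number of simple eigenpairs of (1.1)–(1.2) is
$$N(n,m)=\sum_{k=0}^{n-1}\binom{n}{k+1}\binom mk\binom{m+k}{k}. \tag{1.3}$$
For example, $N(n,1)=n^2$, $N(n,2)=n^3$ and $N(n,3)=n^2(5n^2+1)/6$. The number (1.3) is the root count obtained when $v$ and $\bar v$ are treated as independent unknowns. Our main result is therefore that there are problems for which none of these roots is spurious. We also determine all numbers of eigenvalues that occur on open sets of problems, and we treat nonlinearities of higher degree.

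For real eigenvectors of tensors, the complex count is due to Cartwright and Sturmfels [5], and its attainment by real solutions was studied in [1] and proved for symmetric tensors by Kozhasov [13]. Conjugation makes the present problem different. One cannot produce real solutions by splitting the equations into linear factors, because a Hermitian form that splits is $\pm|c^{\mathsf H}v|^2$, which vanishes in real codimension two. The same difficulty arises for the power flow equations [2, 14]. A second difficulty is that the denominators in (1.2) never vanish, so solutions cannot be placed near poles.

We handle the first difficulty with a family of submanifolds of projective space that is closed under cutting by suitable Hermitian forms. Degenerating one equation at a time along such a family is an idea from Sottile's work on real Schubert calculus [16]. We then use tridiagonal coefficient matrices, whose eigenvectors lie on these submanifolds. The second difficulty is handled by letting the denominators coalesce.

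Section 2 fixes the setting and proves the upper bound. Section 3 constructs the extremal problems. Section 4 states the main theorems and their consequences for linearizations. Examples follow in Section 5, and open questions in Section 6.

## 2. Problem properties

For $d\ge1$, let $\mathcal F_d$ be the space of real-valued polynomials that are homogeneous of degree $d$ in $v$ and of degree $d$ in $\bar v$. We study (1.1) with
$$f_i=p_i/q_i,\qquad p_i,q_i\in\mathcal F_d,\qquad q_i(v)>0\ \text{ for } v\ne0 .$$
There are two classes. In the class with *separate denominators* the $q_i$ are arbitrary, and $d=1$ gives (1.2). In the class with a *common denominator* we require $q_1=\dots=q_m=q$. In either class the data $(A,B,C_i,p_i,q_i)$ form a convex open subset $\mathcal D$ of a real vector space.

Put $H(v)=A-\sum_i f_i(v)C_i$ and $M(\lambda,v)=H(v)-\lambda B$. Every eigenvalue equals $v^{\mathsf H}H(v)v/v^{\mathsf H}Bv$, so it is real and is determined by its eigenvector. An eigenpair is *simple* if the real derivative of
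$$r:\mathbb R\times(\mathbb C^n\setminus\{0\})\to\mathbb C^n,\qquad r(\lambda,v)=M(\lambda,v)v,$$
has kernel $\{0\}\times\mathbb Cv$ there. A problem is *generic* if all its eigenpairs are simple and their eigenvalues are pairwise distinct. We write $\mathbb P^{n-1}$ for complex projective space, and denote variations by dots.

**Lemma 2.1.** *Let $H$ be any smooth Hermitian matrix function on $\mathbb P^{n-1}$. The simple eigenpairs of $H(v)v=\lambda Bv$ persist, and remain simple, under $C^1$-small Hermitian perturbations of $H$ and $B$. If all eigenpairs are simple, their number is finite, at least $n$, and congruent to $n$ modulo $2$.*

*Proof.* The eigenvectors are the zeros of the tangent vector field $v\mapsto B^{-1}H(v)v \bmod \mathbb Cv$. At a zero, the derivative of this field annihilates $\dot v$ if and only if $M\dot v+\dot Hv=\dot\lambda Bv$ for some $\dot\lambda\in\mathbb C$. Multiplication by $v^{\mathsf H}$ shows that $\dot\lambda$ is real. Thus simple eigenpairs are exactly the nondegenerate zeros. The claims follow from the implicit function theorem and the Poincaré–Hopf theorem, since $\mathbb P^{n-1}$ has Euler characteristic $n$. ∎

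**Lemma 2.2.** *The generic problems form an open dense subset of $\mathcal D$, and the number of eigenvalues is locally constant on it.*

*Proof.* Let $\mathcal E\subset\mathcal D\times\mathbb R\times\mathbb P^{n-1}$ consist of the problems together with one of their eigenpairs, and let $\Psi:\mathcal E\to\mathcal D$ be the projection. Fix $\lambda$, $v$ and all data except $A$. The admissible matrices $A$ are $M+\lambda B+\sum f_i(v)C_i$, where $M$ is Hermitian with $Mv=0$. They form an affine space of dimension $(n-1)^2$. Since $1+(2n-2)+(n-1)^2=n^2$, the set $\mathcal E$ is a connected analytic manifold of the same dimension as $\mathcal D$.

The map $\dot A\mapsto\dot Av$ has rank $2n-1$, which is the codimension of $\mathcal E$. So the tangent space of $\mathcal E$ is defined by $\dot r=0$, and the regular points of $\Psi$ are the simple eigenpairs. The map $\Psi$ is proper, which gives openness and local constancy.

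The points with $\dim\ker M\ge2$ form a null set in $\mathcal E$. Together with Sard's theorem, this shows that almost every problem has only simple eigenpairs, each with $\ker M=\mathbb Cv$. For such a problem the tuples $(\lambda,f_1(v),\dots,f_m(v))$ are pairwise distinct. Replacing $C_i$ by $C_i+\kappa_iB$ preserves the eigenvectors and changes $\lambda$ into $\lambda-\sum\kappa_if_i(v)$. For almost every small $\kappa\in\mathbb R^m$ the resulting problem is generic. ∎

Define
$$\delta_j=\sum_{k=0}^{n-1}\binom n{k+1}\binom{2k}{k}\binom{k}{j-k}, \tag{2.1}$$
where binomial coefficients outside their usual range are zero. Put
$$N=\sum_{j=0}^m\binom mj d^{\,j}\delta_j\quad\text{(separate denominators)},\qquad N=\sum_{j=0}^m d^{\,j}\delta_j\quad\text{(common denominator)}. \tag{2.2}$$
For $d=1$ the first sum equals (1.3), because $\sum_j\binom mj\binom k{j-k}=\binom{m+k}{2k}$ and $\binom{2k}k\binom{m+k}{2k}=\binom mk\binom{m+k}k$.

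The $\delta_j$ are classical: they are the polar degrees of the variety of rank-one matrices, see [8, 15]. The upper bound is a standard computation with them. It uses the following fact [9, Chapter 5]. If a space of sections generates a vector bundle on a smooth complex projective variety, then the zero set of a general section in that space is smooth of the expected dimension, or empty, and represents the top Chern class.

**Theorem 2.3.** *Every problem in $\mathcal D$ has at most $N$ simple eigenpairs.*

*Proof.* Replace $\bar v$ by an independent vector $u$. For $x=(x_0:\dots:x_{m+1})$ put $L(x)=x_0A-\sum_{i=1}^m x_iC_i-x_{m+1}B$. On $\mathbb P^{m+1}\times\mathbb P^{n-1}\times\mathbb P^{n-1}$ consider the equations
$$L(x)v=0,\qquad L(x)^{\mathsf T}u=0, \tag{2.3}$$
together with
$$x_0p_i(u,v)=x_iq_i(u,v)\ \ (1\le i\le m),\qquad\text{or}\qquad (q,p_1,\dots,p_m)(u,v)\in\mathbb C\,(x_0,\dots,x_m), \tag{2.4}$$
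according to the class. An eigenpair gives the solution $u=\bar v$, $x=(1:f_1(v):\dots:f_m(v):\lambda)$. Near it, (2.4) eliminates $x_1,\dots,x_m$, and the derivative of (2.3) becomes the complexification of the derivative of $r$. A simple eigenpair therefore gives an isolated solution.

Let $h,h_1,h_2$ be the hyperplane classes for $x,v,u$, and put $\ell=h+h_1+h_2$. The pair $(Lv,L^{\mathsf T}u)$ is a section of the bundle
$$\mathcal K=\ker\big(\mathcal O(h+h_1)^n\oplus\mathcal O(h+h_2)^n\to\mathcal O(\ell)\big),\qquad (y,y')\mapsto u^{\mathsf T}y-v^{\mathsf T}y',$$
which has rank $2n-1$. As $L$ ranges over all complex linear matrix functions, these sections generate $\mathcal K$. Indeed, in bases with $u=v=e_1$, they prescribe the first row and the first column of a matrix.

Locally, (2.3)–(2.4) thus consists of $2n-1+m$ holomorphic equations in as many unknowns. Isolated solutions of such a system survive small perturbations. It suffices to count the solutions when $L$ and the section in (2.4) are general.

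Then (2.3) defines a smooth variety $Y$ of dimension $m$. Its class is the part of degree $2n-1$ of $(1+h+h_1)^n(1+h+h_2)^n/(1+\ell)$. As a polynomial, this part is
$$\frac{(h+h_1)^n(h+h_2)^n-(h_1h_2)^n}{\ell}=\sum_{k=0}^{n-1}\binom n{k+1}h^{k+1}\ell^k(h_1h_2)^{n-1-k},$$
where we used $(h+h_1)(h+h_2)=h\ell+h_1h_2$. Extracting the coefficient of $h^{m+1}(h_1h_2)^{n-1}$ gives
$$\int_Y h^{m-j}(h_1+h_2)^j=\delta_j\qquad(0\le j\le m).$$

With separate denominators, (2.4) is a section of a sum of $m$ globally generated line bundles. Its top Chern class is $(h+d(h_1+h_2))^m$.

With a common denominator, note that $(x_0,\dots,x_m)\neq0$ on $Y$, because the coefficient of $x_{m+1}$ in $L$ is invertible. So (2.4) is a section of the globally generated bundle $(\mathcal O^{m+1}/\mathcal O(-h))\otimes\mathcal O(d(h_1+h_2))$ on $Y$. Its top Chern class is $\sum_j h^{m-j}d^j(h_1+h_2)^j$.

In both cases the integral over $Y$ is (2.2). ∎

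## 3. Construction of extremal problems

Throughout this section $B=I$. For a Hermitian matrix $F$, we write $\langle F\rangle$ for the function $v^{\mathsf H}Fv/v^{\mathsf H}v$ on $\mathbb P^{n-1}$. All manifolds and dimensions are real.

### 3.1. Phase patterns

A *pattern* $\sigma=\{S_1,\dots,S_b\}$ is a family of $b\ge1$ disjoint nonempty subsets of $\{1,\dots,n\}$, called blocks. Let $S$ be their union. Let $Z_\sigma\subset\mathbb P^{n-1}$ consist of the vectors that vanish outside $S$, do not vanish identically on any block, and have the form
$$v_a=e^{\mathrm i\phi_k}w_a\quad(a\in S_k),\qquad w_a,\phi_k\in\mathbb R .$$
This is a submanifold of dimension
$$\dim\sigma=|S|+b-2 .$$
The $w_a$ and $\phi_k$ are local coordinates on it, up to a common scaling of the $w_a$ and a common shift of the $\phi_k$.

Let $Z_\sigma^\circ$ be the open subset on which $w_a\ne0$ for all $a\in S$ and $\sin(\phi_k-\phi_l)\ne0$ for all $k\ne l$. The sets $Z^\circ_\sigma$ are pairwise disjoint. The patterns of dimension zero correspond to the coordinate vectors.

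Let $U_k=(s^k-s^{-k})/(s-s^{-1})$, a Laurent polynomial in $s$, and define
$$\deg\sigma=\text{the constant term of }\ U_2^{\dim\sigma}\prod_{k=1}^bU_{|S_k|}. \tag{3.1}$$

Put $\nu=n(n-1)$. Let $G_1,\dots,G_\nu$ be the Hermitian matrices of the forms $\operatorname{Im}(\bar v_av_c)$ with $a<c$, followed by those of the forms $\operatorname{Re}(\bar v_av_c)$ with $a<c$. They all have zero diagonal.

For $\dim\sigma\ge1$, let $\iota(\sigma)$ be the first index for which $\langle G_{\iota(\sigma)}\rangle$ is not identically zero on $Z_\sigma$. Denote this restriction by $\chi_\sigma$. There are two cases.

- If $b\ge2$, then $\chi_\sigma=w_aw_c\sin(\phi_l-\phi_k)/\|v\|^2$ for some $a\in S_k$ and $c\in S_l$ with $k\ne l$.
- If $b=1$, then $\chi_\sigma=w_aw_c/\|v\|^2$ for some distinct $a,c\in S_1$.

The *facets* of $\sigma$ are the patterns obtained by one of the following operations:

- deleting $a$, if its block has another element;
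- deleting $c$, if its block has another element;
- merging $S_k$ and $S_l$, if $b\ge2$.

Each facet has dimension $\dim\sigma-1$.

**Lemma 3.1.** *Let $\dim\sigma\ge1$.*

1. *The function $\chi_\sigma$ has no zero on $Z^\circ_\sigma$.*
2. *For each facet $\sigma'$, the set $Z^\circ_\sigma\cup Z^\circ_{\sigma'}$ is open in $Z_\sigma$, and $\chi_\sigma$ vanishes along $Z^\circ_{\sigma'}$ with nonzero differential.*
3. *The degree of $\sigma$ is the sum of the degrees of its facets.*

*Proof.* The factors $w_a$, $w_c$ and $\sin(\phi_l-\phi_k)$ are among the functions required to be nonzero on $Z_\sigma^\circ$. The set $Z^\circ_{\sigma'}$ is the part of $Z_\sigma$ on which one of these factors vanishes and all the other required functions remain nonzero. This gives the first two statements.

For $b\ge2$, the third statement follows from $U_0=0$ and the identity
$$U_2U_kU_l=U_{k-1}U_l+U_kU_{l-1}+U_{k+l}.$$
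For $b=1$ and $|S|=k$, the constant term in (3.1) is the sum of all coefficients of $U_2^{k-1}$, which is $2^{k-1}$. There are two facets, each of degree $2^{k-2}$. ∎

### 3.2. Choice of the Hermitian forms

The next result provides one sequence of forms that works for all patterns at once. The second condition in (3.2) is what will allow us to use positive denominators.

**Proposition 3.2.** *Let $\Omega\subset(0,\infty)$ be a compact interval of positive length, and let $\eta>0$. There are Hermitian matrices $F_1,\dots,F_m$ with zero diagonal such that the functions $z_l=\langle F_l\rangle$ have the following property. For every pattern $\sigma$ of dimension $j\le m$, there are $\deg\sigma$ smooth maps $\psi:\Omega^j\to Z^\circ_\sigma$ with pairwise disjoint images and*
$$(z_1,\dots,z_j)\circ\psi=\mathrm{id},\qquad \|z_l\circ\psi\|_{C^1}<\eta\quad(j<l\le m). \tag{3.2}$$

*Proof.* If $j=0$, then $\deg\sigma=1$ and $Z_\sigma$ is a coordinate vector, at which every $z_l$ vanishes. So only $j\ge1$ needs attention.

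We use induction on $m$, starting from $m=0$. Suppose that $F_2,\dots,F_m$ have the property for $m-1$. For small $t>0$, set
$$F_1=\sum_{\iota=1}^{\nu}t^{\iota-\nu-1}G_\iota .$$
Let $1\le j=\dim\sigma\le m$ and $\zeta\in\Omega^j$. On $Z_\sigma$, the equations $z_l=\zeta_l$ for $l\le j$ can be written as
$$\chi_\sigma+\sum_{\iota>\iota(\sigma)}t^{\iota-\iota(\sigma)}\langle G_\iota\rangle=t^{\nu+1-\iota(\sigma)}\zeta_1,\qquad z_l=\zeta_l\quad(2\le l\le j). \tag{3.3}$$
This system is smooth at $t=0$.

Let $\sigma'$ be a facet, and let $\psi':\Omega^{j-1}\to Z^\circ_{\sigma'}$ be one of the maps given by the induction hypothesis. Then $\psi'(\zeta_2,\dots,\zeta_j)$ solves (3.3) at $t=0$. The Jacobian is invertible there. Indeed, a tangent vector annihilated by $d\chi_\sigma$ is tangent to $Z^\circ_{\sigma'}$ by Lemma 3.1, and $z_2,\dots,z_j$ are local coordinates on $Z^\circ_{\sigma'}$ along the image of $\psi'$.

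By the implicit function theorem and compactness of $\Omega^j$, the system (3.3) has a smooth solution $\psi_t:\Omega^j\to Z_\sigma$ for small $t$. As $t\to0$, it converges in $C^1$ to $\zeta\mapsto\psi'(\zeta_2,\dots,\zeta_j)$. Hence (3.2) holds for small $t>0$.

By Lemma 3.1 there are $\deg\sigma$ choices of $(\sigma',\psi')$. The images of these maps $\psi'$ are disjoint compact sets, so the images of the maps $\psi_t$ are disjoint for small $t$.

It remains to show that $\psi_t$ takes values in $Z^\circ_\sigma$. For small $t$, its image lies in a fixed compact subset $V$ of $Z^\circ_\sigma\cup Z^\circ_{\sigma'}$. The set $V\cap Z^\circ_{\sigma'}$ is the zero set of $\chi_\sigma$ in $V$, so it is compact. If $\dim\sigma'=0$, then $z_1=0$ on this set. Otherwise
$$z_1=t^{\iota(\sigma')-\nu-1}\big(\chi_{\sigma'}+O(t)\big)$$
on it, so $|z_1|\to\infty$ uniformly by Lemma 3.1. In both cases $z_1\notin\Omega$ on $V\cap Z^\circ_{\sigma'}$ for small $t$, and $\psi_t$ avoids this set.

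There are finitely many patterns, so one value of $t$ works for all of them. ∎

### 3.3. Tridiagonal coefficient matrices

Let $g_0,\dots,g_m$ be real polynomials in $z=(z_1,\dots,z_m)$. For $0\le j\le m$, a *root of level $j$* is a point $\zeta\in(0,\infty)^j$ such that, at $z=(\zeta,0,\dots,0)$,
$$g_0=\dots=g_{j-1}=0,\qquad g_j\ne0,\qquad \det\frac{\partial(g_0,\dots,g_{j-1})}{\partial(z_1,\dots,z_j)}\ne0 .$$
There is one root of level zero if $g_0(0)\ne0$. We show that each root of level $j$ produces $\delta_j$ eigenpairs.

A *layout* is a division of $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_b$, together with nonempty subsets $S_k\subseteq I_k$. Its pattern is $\sigma=\{S_1,\dots,S_b\}$. Its *cuts* are the largest elements of $I_1,\dots,I_{b-1}$. Lemma A.1 in the appendix states that
$$\sum_{\text{layouts with }\dim\sigma=j}\deg\sigma=\delta_j . \tag{3.4}$$

**Proposition 3.3.** *Suppose that $g_0,\dots,g_m$ have at least $N_j$ roots of level $j$, for $0\le j\le m$. Then there are Hermitian matrices $F_1,\dots,F_m$, real symmetric tridiagonal matrices $T_0,\dots,T_m$, and $\varepsilon>0$, such that*
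$$H(v)v=\lambda v,\qquad H=\sum_{k=0}^m\varepsilon^k\,g_k\big(\langle F_1\rangle,\dots,\langle F_m\rangle\big)\,T_k, \tag{3.5}$$
*has at least $\sum_jN_j\delta_j$ simple eigenpairs.*

*Proof.* The proof has four parts.

*The forms.* Select $N_j$ roots of each level $j$, and choose $\Omega$ with all their coordinates in its interior. Suppose that $(\zeta,0)$ in the definition of a root is replaced by $(\zeta,\omega(\zeta))$, where each component of $\omega$ has $C^1$-norm less than $\eta$. If $\eta$ is small enough, the selected roots persist and remain distinct. Apply Proposition 3.2 with this $\eta$, and from now on regard the $g_k$ as functions on $\mathbb P^{n-1}$.

For every pattern $\sigma$ of dimension $j\le m$, we obtain $N_j\deg\sigma$ points $v^0\in Z^\circ_\sigma$ at which
$$g_0=\dots=g_{j-1}=0,\qquad g_j\ne0,\qquad dg_0,\dots,dg_{j-1}\ \text{ are independent on } Z_\sigma . \tag{3.6}$$

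*The matrices.* For $x=(x_0,\dots,x_m)$, let $T(x)=\sum x_kT_k$ have diagonal entries $\alpha_a(x)$, and entries $\varepsilon\beta_c(x)$ in positions $(c,c+1)$ and $(c+1,c)$. Here $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_{n-1}$ are real linear forms, independent of $\varepsilon$, with the following property.

> (G) For $0\le l\le m+1$, any $l+1$ of the forms $\alpha_a-\theta$ and $\beta_c$, at least one of them of the first kind, are linearly independent in the variables $\theta,x_0,\dots,x_{l-1}$, the other variables being set to zero.

Each determinant involved has one nonzero constant column, and its other entries are free. So almost every choice satisfies (G).

*The eigenpairs.* Fix a layout with $j=\dim\sigma\le m$, and a point $v^0$ as in (3.6). The intervals themselves form a pattern $\tau=\{I_1,\dots,I_b\}$, and $v^0\in Z_\sigma\subset Z_\tau$. Use the coordinates $w\in\mathbb R^n$ and $\phi_1,\dots,\phi_b$ on $Z_\tau$, normalized by $\|w\|=1$ and $\phi_1=0$.

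Take as unknowns $v\in Z_\tau$ and $\theta,x_0,\dots,x_{j-1}\in\mathbb R$, and define $x_k=\varepsilon^{k-j}g_k(v)$ for $k\ge j$. Let $T_\tau(x)$ be the block diagonal part of $T(x)$ with respect to the intervals. Consider the system
$$\begin{aligned} g_k(v)&=\varepsilon^{j-k}x_k &&(0\le k<j),\\ \beta_c(x)&=0&&(c\text{ a cut}),\\ (T_\tau(x)-\theta I)\,w&=0. \end{aligned}\tag{3.7}$$
It has $n+b+j-1$ real equations and as many unknowns, and it is smooth at $\varepsilon=0$. For $\varepsilon>0$, a solution satisfies $H(v)=\varepsilon^jT(x)=\varepsilon^jT_\tau(x)$. It therefore gives the eigenpair $(\varepsilon^j\theta,v)$ of (3.5).

At $\varepsilon=0$ we have $x_j=g_j(v)$ and $x_k=0$ for $k>j$. The last line of (3.7) becomes $(\alpha_a(x)-\theta)w_a=0$ for all $a$. Take $v=v^0$, and determine $\theta,x_0,\dots,x_{j-1}$ from the $|S|+b-1=j+1$ equations
$$\alpha_a(x)=\theta\quad(a\in S),\qquad \beta_c(x)=0\quad(c\text{ a cut}). \tag{3.8}$$
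By (G) with $l=j$, they have a unique solution. By (G) with $l=j+1$, and because $x_j\ne0$, none of the other forms $\alpha_a-\theta$ and $\beta_c$ vanishes at this solution.

The Jacobian of (3.7) is invertible there. To see this, consider a vector in its kernel.

- The equations with $a\notin S$ give $\dot w_a=0$, so $\dot v$ is tangent to $Z_\sigma$.
- The first line of (3.7) and (3.6) then give $\dot v=0$, and hence $\dot x_j=0$.
- Since $w_a\ne0$ on $S$, the remaining equations are the linearization of (3.8). So all other variations vanish.

The solution therefore continues to small $\varepsilon>0$, with invertible Jacobian.

Different points $v^0$ give different eigenvectors for small $\varepsilon$. A point $v^0$ determines $\sigma$, so two layouts that share $v^0$ have different cuts. The cuts are exactly the positions of the zero superdiagonal entries of $H(v)$, so these layouts also give different eigenvectors. By (3.4), we have found $\sum_jN_j\delta_j$ distinct eigenpairs.

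*Simplicity.* It remains to exclude kernel directions that leave $Z_\tau$. The matrix $M=H(v)-\lambda I$ is real, symmetric and tridiagonal for every $v$ and every real $\lambda$. Hence
$$\operatorname{Im}\sum_{a\le c}\bar v_a(Mv)_a=M_{c,c+1}\operatorname{Im}(\bar v_cv_{c+1})$$
holds identically. Let $(\dot\lambda,\dot v)$ satisfy $\dot Mv+M\dot v=0$ at one of our eigenpairs. Differentiating the identity at the cut $c$ between $I_k$ and $I_{k+1}$ gives
$$\dot M_{c,c+1}\,w_cw_{c+1}\sin(\phi_{k+1}-\phi_k)=0 .$$
The sine is nonzero, because $v$ is close to $v^0\in Z^\circ_\sigma$. Each diagonal block $M_k$ of $M$ is an unreduced tridiagonal matrix. Its kernel is therefore spanned by $w|_{I_k}$, and the first and last entries of this vector are nonzero. It follows that $\dot M_{c,c+1}=0$, so $\dot M$ is real and block diagonal.

Write $\dot v|_{I_k}=e^{\mathrm i\phi_k}(y+\mathrm iy')$ with real vectors $y$ and $y'$. After division by $e^{\mathrm i\phi_k}$, the imaginary part of the $k$th block equation is $M_ky'=0$. So $y'$ is a multiple of $w|_{I_k}$, which means that $\dot v$ represents a tangent vector of $Z_\tau$.

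With $\dot x_k=\varepsilon^{k-j}\dot g_k$ and $\dot\theta=\varepsilon^{-j}\dot\lambda$, we now have a vector in the kernel of the Jacobian of (3.7). Hence $\dot\lambda=0$ and $\dot v\in\mathbb Cv$. ∎

### 3.4. Positive denominators

For separate denominators we need $\binom mjd^j$ roots of level $j$. The binomial coefficient will count the factors of a polynomial with $m$ real zeros. Put
$$\pi(t)=\prod_{l=1}^m(1+lt),\qquad \Gamma(t,y)=1+y_1t+\dots+y_mt^m,\qquad \frac{\pi(t)}{\Gamma(t,y)}=\sum_{k\ge0}\gamma_k(y)\,t^k .$$
The $\gamma_k$ are real polynomials in $y$. They are familiar as the relations in the equivariant cohomology of Grassmannians, but we need only the following elementary fact.

**Lemma 3.4.** *The polynomials $\gamma_m,\gamma_{m-1},\dots,\gamma_0$, in this order, have at least $\binom mj$ roots of level $j$.*

*Proof.* For each subset $K\subset\{1,\dots,m\}$ with $j$ elements, define $y$ by $\Gamma=\prod_{l\in K}(1+lt)$. Then $y_1,\dots,y_j$ are positive and the other coordinates are zero. The quotient $\pi/\Gamma$ is a polynomial of degree exactly $m-j$. Hence $\gamma_m=\dots=\gamma_{m-j+1}=0$ and $\gamma_{m-j}\ne0$.

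A variation of $y_1,\dots,y_j$ is a polynomial $\dot\Gamma$ of degree at most $j$ with $\dot\Gamma(0)=0$. The corresponding variation of $\pi/\Gamma$ is $-\pi\dot\Gamma/\Gamma^2$. If its coefficients of degrees $m-j+1,\dots,m$ vanish, then
$$(\pi/\Gamma)\,\dot\Gamma\equiv\Gamma E\pmod{t^{m+1}}$$
for a polynomial $E$ of degree at most $m-j$. Both sides have degree at most $m$, so they are equal. Since $\Gamma$ and $\pi/\Gamma$ are coprime, $\dot\Gamma$ is a constant multiple of $\Gamma$. As $\dot\Gamma(0)=0$, it is zero. So the Jacobian is invertible. ∎

## 4. The number of eigenvalues

**Theorem 4.1.** *Let $n\ge2$ and $m,d\ge1$. In each of the two classes, the largest number of simple eigenpairs of (1.1) is exactly the number $N$ in (2.2). It is attained with $B=I$ and real symmetric tridiagonal matrices $A,C_1,\dots,C_m$. Moreover, the problems in a nonempty open subset of $\mathcal D$ have exactly $N$ distinct eigenvalues. For the Rayleigh quotients (1.2), $N$ is given by (1.3).*

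*Proof.* The upper bound is Theorem 2.3.

For a common denominator, take $g_k=\prod_{l=1}^d(z_{k+1}-l)$ for $k<m$, and $g_m=1$. Every point of $\{1,\dots,d\}^j$ is a root of level $j$. As a function of $v$, each $g_k$ has the form $p/\|v\|^{2d}$ with $p\in\mathcal F_d$. So (3.5) belongs to the class, with $A=\varepsilon^mT_m$, $f_i=g_{i-1}$ and $C_i=-\varepsilon^{i-1}T_{i-1}$. By Proposition 3.3 it has $\sum_jd^j\delta_j$ simple eigenpairs.

For separate denominators, let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and put $\xi(z)=\kappa\,(1-\mathcal T_d(1-z))$. Then $\xi(0)=0$, and every value in $(0,2\kappa)$ has $d$ simple preimages in $(0,2)$. Choose $\kappa$ larger than all coordinates of the roots in Lemma 3.4, and set
$$y=(\xi(z_1),\dots,\xi(z_m)),\qquad g_k=\gamma_{m-k}(y).$$
These polynomials have at least $\binom mjd^j$ roots of level $j$. Proposition 3.3 gives a problem (3.5) with at least $N$ simple eigenpairs. Fix this problem, so that $y=y(v)$ is a smooth function on $\mathbb P^{n-1}$. We approximate it by a problem in the required class.

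For small $\rho>0$, define
$$q_i(v)=\|v\|^{2d}\,\Gamma(i\rho,y(v)),\qquad p_i(v)=\|v\|^{2d}\qquad(i=1,\dots,m).$$
These functions lie in $\mathcal F_d$. The $q_i$ are positive, because $y$ is bounded and $\Gamma(0,y)=1$. Thus $f_i=1/\Gamma(i\rho,y)$ is admissible.

Let $\gamma_k^\rho$ be the divided difference of $t\mapsto\pi(t)/\Gamma(t,y)$ at the nodes $0,\rho,\dots,k\rho$. It is a linear combination of $1,f_1,\dots,f_k$ with constant real coefficients. The function $\pi/\Gamma$ is smooth near $\{0\}\times\mathbb P^{n-1}$, so $\gamma^\rho_k\to\gamma_k(y)$ in $C^1(\mathbb P^{n-1})$ as $\rho\to0$.

Replace $g_k$ by $\gamma_{m-k}^\rho$ in (3.5). The result has the form (1.1), and its matrices $A$ and $C_i$ are real linear combinations of the $T_k$. For small $\rho$, it has $N$ simple eigenpairs by Lemma 2.1.

In either class, Lemma 2.2 provides generic problems arbitrarily close to the one constructed. They have exactly $N$ eigenvalues by Lemma 2.1 and Theorem 2.3, and so do all problems near them. ∎

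There are no gaps between the linear count and the maximum, apart from those forced by parity. The proof of the next theorem is in Appendix B.

**Theorem 4.2.** *In each of the two classes, the numbers of eigenvalues of generic problems are exactly $n,n+2,n+4,\dots,N$. Each of them occurs on a nonempty open subset of $\mathcal D$.*

As in [11], call a matrix pencil a *linearization* of a NEPv if its eigenvalues include those of the NEPv. For a singular pencil, the eigenvalues are the points at which the rank falls below the normal rank.

**Corollary 4.3.** *On a nonempty open set of problems (1.1)–(1.2), every linearization has size at least*
$$N(n,m)\ \ge\ \binom{2m}{m}\binom n{m+1}.$$

*Proof.* A pencil of size $k$ has at most $k$ distinct eigenvalues, so Theorem 4.1 applies. The right-hand side is the term $k=m$ in (1.3). ∎

The corollary makes no assumption on how the pencil is obtained from the data. For $m=1$, the linearization of [11] is therefore within a factor two of the smallest possible size. The two-sided projection in [11] is designed to discard $n(n-1)$ of its $2n^2-n$ eigenvalues, and on our open set no further eigenvalue can be discarded. For $n>m$, exponential growth in $m$ is unavoidable.

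**Corollary 4.4.** *Consider the equations $H(v)v=\lambda v$ with $\|v\|=1$, where $H(v)$ is Hermitian and its entries are polynomials of degree at most $d$ in the entries of $vv^{\mathsf H}$. The largest number of simple eigenpairs of such an equation is*
$$\sum_{k=0}^{n-1}\binom n{k+1}\binom{2k}k\,(d^2+d)^k .$$

*Proof.* Make the entries homogeneous with powers of $\|v\|^2$, and expand $H$ in a basis of the Hermitian matrices. This identifies the equations with the problems that have $B=I$, $m=n^2$ and common denominator $\|v\|^{2d}$. The extremal problem in Theorem 4.1 is of this type. Since $m\ge2n-2$, the sum in (2.2) includes all nonzero $\delta_j$, and $\sum_jd^j\binom k{j-k}=(d^2+d)^k$. ∎

For $d=1$ the equation is cubic, and the numbers are $6,39,284,2205$ for $n=2,3,4,5$. As complex root counts, they are known as the generic Euclidean distance degrees of the rank-one matrices [15].

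## 5. Examples

### 5.1. Example 1

The table lists the maximum $N(n,m)$ for the Rayleigh quotients (1.2).

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $n=2$ | 4 | 8 | 14 | 22 |
| $n=3$ | 9 | 27 | 69 | 153 |
| $n=4$ | 16 | 64 | 216 | 624 |
| $n=5$ | 25 | 125 | 525 | 1875 |

For $n=3$, the count (3.4) reads as follows.

- Dimension 0: three single indices, each of degree 1.
- Dimension 1: three blocks of two indices, each of degree 2.
- Dimension 2: the block $\{1,2,3\}$, of degree 4, and four layouts with two singleton blocks, each of degree 2. The pattern $\{\{1\},\{3\}\}$ occurs twice, because its cut has two possible positions.
- Dimension 3: two layouts, each of degree 6.
- Dimension 4: one layout, of degree 6.

Thus $(\delta_0,\dots,\delta_4)=(3,6,12,12,6)$. For instance, $N(3,3)=3+3\cdot6+3\cdot12+12=69$.

### 5.2. Example 2

For $n=m=2$ and $d=1$, the maximum is 6 with a common denominator and 8 with separate ones. The value 8 can be seen in closed form. Let $X_1,X_2,X_3$ be the Pauli matrices and put $s_k=\langle X_k\rangle$. The vector $s$ identifies $\mathbb P^1$ with the unit sphere. Take
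$$H(v)=X_2+9\,\frac{v^{\mathsf H}X_1v}{v^{\mathsf H}(2I+X_3)v}\,X_1+4\,\frac{v^{\mathsf H}X_3v}{v^{\mathsf H}v}\,X_3 .$$
The equation $H(v)v=\lambda v$ becomes
$$s_1\Big(\frac{9}{2+s_3}-\lambda\Big)=0,\qquad \lambda s_2=1,\qquad s_3(4-\lambda)=0 .$$
It has the following eight solutions, all simple.

| $s$ | $\lambda$ |
|---|---|
| $(0,\pm1,0)$ | $\pm1$ |
| $(0,\tfrac14,\pm\tfrac{\sqrt{15}}4)$ | $4$ |
| $(\pm\tfrac{\sqrt{77}}9,\tfrac29,0)$ | $\tfrac92$ |
| $(\pm\tfrac{\sqrt{14}}4,\tfrac14,\tfrac14)$ | $4$ |

By Lemma 2.2, there are arbitrarily small perturbations of this problem with eight distinct eigenvalues.

## 6. Conclusion and outlook

For every size, number of terms and degree, the complex root count of the Hermitian NEPv (1.1) is attained by true, simple eigenpairs. This holds with separate denominators and with a common one. It determines all possible numbers of eigenvalues of a generic problem, and it gives a lower bound on the size of every linearization.

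The upper bound concerns simple eigenpairs, and degenerate problems may have infinitely many eigenpairs. The extremal problems involve widely separated scales, so they do not indicate how many eigenvalues a typical problem has. For structured subclasses our bound remains valid, but we do not claim that it is attained. These include problems with real data, problems with $C_i$ of low rank, and problems derived from an energy, such as the Gross–Pitaevskii equation itself. Finding their maxima for general $m$ is a natural next question.

## Appendix A. A counting lemma

**Lemma A.1.** *The sum of $\deg\sigma$ over all layouts of $\{1,\dots,n\}$ with $\dim\sigma=j$ equals $\delta_j$.*

*Proof.* Give a layout the weight $z^ny^{\dim\sigma}\prod_kU_{|S_k|}$, with formal variables $y$ and $z$. One interval with a chosen nonempty subset has the generating function
$$W=\sum_{l\ge1}z^l\sum_{k\ge1}\binom lkU_ky^{k+1}=\frac{y}{s-s^{-1}}\left(\frac1{1-z(1+ys)}-\frac1{1-z(1+y/s)}\right).$$
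This simplifies to
$$W=\frac{zy^2}{(1-z)^2-(1-z)zyU_2+z^2y^2}.$$
Since $\dim\sigma=\sum_k(|S_k|+1)-2$, the total weight of all layouts is
$$\frac{y^{-2}W}{1-W}=\frac{z}{(1-z)\big(1-z-z(yU_2+y^2)\big)}=\sum_{k\ge0}\frac{z^{k+1}}{(1-z)^{k+2}}\,(yU_2+y^2)^k .$$
The coefficient of $z^ny^j$ is
$$\sum_k\binom n{k+1}\binom k{j-k}U_2^{2k-j}.$$
By (3.1), we multiply by $U_2^j$ and take the constant term. The constant term of $U_2^{2k}$ is $\binom{2k}k$, which gives (2.1). ∎

## Appendix B. Proof of Theorem 4.2

Lemma 2.1 and Theorem 2.3 exclude all other numbers. A linear problem with distinct eigenvalues gives $n$, and Theorem 4.1 gives $N$. We join these two problems by a path along which the count changes by at most 2 at a time. Every intermediate number of the right parity then occurs at a regular value of the map $\Psi$ from Lemma 2.2, and hence on an open set of generic problems nearby.

*Reduction to a single crossing.* The map $\Psi$ is proper, analytic and semialgebraic. Its critical values form a closed semialgebraic set of positive codimension. The preimage of this set also has positive codimension, because the regular points are dense in the connected analytic manifold $\mathcal E$.

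We use two standard facts [3, Chapter 9]. Semialgebraic sets have finite stratifications by analytic manifolds. For a smooth semialgebraic map, the points at which the rank is at most $k$ have an image of dimension at most $k$.

These facts give a closed semialgebraic set $\Sigma\subset\mathcal D$ of codimension at least two with the following properties:

- the critical values outside $\Sigma$ form a smooth hypersurface $\mathcal W$;
- $\Psi^{-1}(\mathcal W)$ is a smooth hypersurface, and $\Psi$ maps it locally diffeomorphically to $\mathcal W$.

The fibers over $\mathcal W$ are finite, since $\Psi$ is proper. At each of their points, the image of $d\Psi$ contains the tangent space of $\mathcal W$.

Choose a polygonal path that avoids $\Sigma$ and crosses $\mathcal W$ transversally. Near a crossing, the preimage of the path is an analytic curve. Near each point of the fiber, $\Psi$ is then a nonconstant analytic function of one variable. So each critical point in the fiber changes the count by $0$ or $\pm2$, and regular points do not change it.

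It remains to show that the points of $\mathcal W$ with two critical preimages lie in a semialgebraic set of codimension at least two. Its closure can then be added to $\Sigma$.

*Two critical preimages.* Let $(\lambda,v)$ be critical, and put $\mu_i=f_i(v)$. Since $\operatorname{Im}(v^{\mathsf H}r)=0$ identically, the derivative of $r$ with respect to $(\lambda,v)$ maps into the real hyperplane orthogonal to $\mathrm iv$. It is not onto this hyperplane. So some $y\notin\mathrm i\mathbb Rv$ is orthogonal to its image in the real inner product.

Put $R=vy^{\mathsf H}+yv^{\mathsf H}$, which is nonzero. Variation of $\lambda$ shows that $\operatorname{tr}(RB)=0$. Hence $R$ is indefinite and has rank two. The image of $d\Psi$, which here is the tangent space of $\mathcal W$, is the kernel of the functional
$$\operatorname{tr}\Big(R\big(\dot A-\lambda\dot B-\sum_i\mu_i\dot C_i\big)\Big)-\sum_i\operatorname{tr}(RC_i)\,\dot f_i(v).$$
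In this formula, $\dot f_i(v)$ is the variation caused by $\dot p_i$ and $\dot q_i$ at fixed $v$.

Suppose that $(\lambda',v')$ is a second critical point in the same fiber, with corresponding $\mu'$ and $R'$. Then $v'$ is not parallel to $v$, and after scaling the two functionals are equal. Varying $A$, $B$ and the $C_i$ gives $R'=R$, $\lambda'=\lambda$ and $\mu'=\mu$. Varying $p_i$ by a form that vanishes at $v$ but not at $v'$ gives $\operatorname{tr}(RC_i)=0$.

The range of $R$ is spanned by $v$ and $v'$. In this basis, the expression for $R$ has no term $v'v'^{\mathsf H}$, and the expression for $R'$ has no term $vv^{\mathsf H}$. Up to a real factor, therefore,
$$R=e^{\mathrm i\vartheta}vv'^{\mathsf H}+e^{-\mathrm i\vartheta}v'v^{\mathsf H}.$$

The tuples $(\lambda,\mu,v,v',\vartheta)$ depend on $4n+m-2$ real parameters. For each tuple, the data satisfy the following independent linear conditions:

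- the $m+1$ conditions $\operatorname{tr}(RB)=0$ and $\operatorname{tr}(RC_i)=0$;
- the $4n-4$ conditions that $A-\lambda B-\sum\mu_iC_i$ annihilates $v$ and $v'$;
- the $2m$ conditions that $p_i-\mu_iq_i$ vanishes at $v$ and $v'$.

Such data therefore have codimension at least $2m-1$, which suffices for $m\ge2$.

For $m=1$, the Hermitian matrices with kernel of dimension at least two have codimension four, and $(\lambda,\mu)$ supplies only two parameters. So the codimension is again at least two. ∎
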